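# Time-Accuracy Tradeoffs in Nonparametric Prediction: The Optimal Time for Minimax Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel regression and classification adapt to the doubling dimension $d$ of the data, but are slow to evaluate. Kpotufe and Verma (2017) showed that the minimax rate $n^{-2/(2+d)}$ survives quantization, with $2^{O(d)}\log n$ distance evaluations per prediction. For data in $\mathbb R^D$ this amounts to $D\cdot 2^{O(d)}\log n$ operations.

We show that, under any $\ell_p$ distance with $1\le p<\infty$, this product can essentially be replaced by a minimum. The best risk bound on their tradeoff curve is attained with worst-case prediction time of order
$$\min\big\{D,\ \ 2^{O(d)}\log n\cdot\log\log\min(n,D)\big\}.$$
The first bound is the cost of a constant number of distance evaluations, whatever $n$ and $d$ are. The second remains finite as $D\to\infty$.

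We also prove lower bounds that apply to all predictors. For fixed $d$, time $D$ is optimal when $D\le\log n$. The second bound, including its iterated logarithm, is optimal when $D\ge\log^2 n$ and $d\ge 4p+10$.

## 1. Introduction

A kernel predictor averages the labels of the sample points near a query. Its accuracy is governed by the intrinsic dimension of the data, which may be far below the number of features. Its cost is less appealing, since at the best bandwidth a query typically has polynomially many neighbors.

The *Netting* method of Kpotufe and Verma (2017) replaces the sample by a net at scale $\alpha h$, where $h$ is the bandwidth. Their main theorem bounds risk and time in terms of the knob $\alpha$. As $\alpha\to0$, the risk bound approaches that of the unquantized predictor, while the time grows like $\alpha^{-d}$. Even at its fastest setting, the method makes $2^{O(d)}\log n$ distance evaluations. In a general metric space, the search for a single nearby center can already be this expensive (Krauthgamer and Lee, 2005).

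Most data, however, come as vectors, and each distance evaluation then costs $D$ operations. The present work asks how many operations a minimax-accurate prediction needs in this case.

We first note that the best risk bound of Netting requires only one center per query, provided this center is close to the query *in mean square*. We then give two ways of finding such a center. One takes time $O(D)$, with a constant that depends on neither $n$ nor $d$. The other reads only $2^{O(d)}\log n\,\log\log\min(n,D)$ coordinates, and takes time of the same order. Finally, we construct distributions showing that each bound is optimal in its range. In particular, in very high ambient dimension the optimal time is of order $\log n\log\log n$, which is more than the depth of a search tree would suggest.

Section 2 reviews earlier work. Section 3 states the results and the ideas behind them, and Section 4 describes the procedures. The supporting proofs are in the appendix.

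## 2. Related Work

### 2.1 Tradeoffs in Proximity Search

Our searches descend a hierarchy of nets, as in Krauthgamer and Lee (2004). Such methods use $2^{O(d)}$ distance evaluations per level; see Arya et al. (2026) for space-time tradeoffs in this model.

In Euclidean space, Indyk and Naor (2007) showed that a random projection to $O(d)$ dimensions preserves approximate nearest neighbors. Together with grid bucketing (see Har-Peled et al., 2012), this gives fixed-radius searches in time about $dD$. A search time independent of $n$ was therefore already available for $p=2$. Fast transforms (Ailon and Chazelle, 2009; Ailon and Liberty, 2009) bring the cost of a projection down to $D$ times a logarithmic factor. For $p>2$, Bartal and Gottlieb (2019) and Krauthgamer and Petruschka (2026) refine a coarse answer by repeatedly recentering the query, in time polynomial in $D\log n$.

Herold et al. (2025) search a set $Q$ while reading $\tilde O(|Q|)$ coordinates of the query, and White and Zhang (2026) study this model for $\ell_\infty$. In our setting $|Q|$ is a power of $n$.

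We borrow several ideas from this literature, besides net hierarchies and recentering. Sampling coordinates according to the difference of two centers, with truncation, is used by Herold et al. (2025). Indexing a table of answers by a short random sketch is due to Kushilevitz et al. (2000). Our sketch combines a filter in the style of Bloom (1970) with $\ell_p$ sampling, which Andoni et al. (2023) use to estimate inner products. Volume bounds for randomly shifted grids appear in Aiger et al. (2014), and chaining over the nets of a doubling set appears in Indyk and Naor (2007).

### 2.2 Tradeoffs in Kernel Prediction

The closest result is Theorem 7 of Kpotufe and Verma (2017). In the notation of Section 3.1, and for $0<\alpha<3/4$, its proof bounds the excess risk of Netting by
$$\frac{C_K\,V\,N\big((3/4-\alpha)h/2\big)}{n}+(1+\alpha)^2\lambda^2h^2+\frac{\Delta_f^2}{n},\tag{1}$$
where $C_K$ depends on the kernel. The covering number $N(\cdot)$ is then bounded through $d$. A prediction costs $2^{O(d)}\big(\log(\Delta/\alpha h)+\alpha^{-d}\big)$ distance evaluations.

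Later work reduces prediction to one nearest-neighbor search among relabeled prototypes (Xue and Kpotufe, 2018; Györfi and Weiss, 2021). The OptiNet rule takes these prototypes from a net (Hanneke et al., 2021; Kerem and Weiss, 2023). Our estimate belongs to this family, and its statistical analysis is standard. These works leave the cost of the search to a separate data structure.

Other fast predictors come with weaker rates or with the cost of a general metric search. The tree regressor of Kpotufe and Dasgupta (2012) has logarithmic depth, with $O(d\log d)$ in place of $d$ in the rate. The hashing rule of Efremenko et al. (2020) has a rate governed by $D$. The Lipschitz extension method of Gottlieb et al. (2017) relies on search in doubling metrics.

## 3. Overview of Theoretical Results

### 3.1 Preliminaries

The learner receives i.i.d. pairs $(X_i,Y_i)$, $1\le i\le n$. Inputs lie in a metric space $(\mathcal X,\rho)$ and have marginal $\mu$. Outputs lie in a Euclidean space for regression, or in $\{0,1\}$ for classification. Logarithms are in base 2, and $\log^+s=\max\{0,\log s\}$. The first two assumptions below are those of Kpotufe and Verma (2017).

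#### 3.1.1 Input Space

Balls $B(x,r)$ are closed. An *$r$-net* of a set $A$ is a subset whose pairwise distances exceed $r$, and which has a point within $r$ of every point of $A$.

**Assumption 1** *The diameter of $\mathcal X$ is at most $\Delta$. Every ball of $\mathcal X$ can be covered by $2^d$ balls of half its radius, where $d\ge1$.*

Let $N(r)$ be the least number of balls of radius $r$ that cover $\mathcal X$. Then $N(r)\le(2\Delta/r)^d$ for $r\le\Delta$.

#### 3.1.2 Output Space and Excess Risk

**Assumption 2** *The regression function $f(x)=\mathbb E[Y|X=x]$ is $\lambda$-Lipschitz, and its range has diameter at most $\Delta_f$. For all $x$, $\mathbb E[\|Y-f(x)\|^2\mid X=x]\le\sigma_Y^2$.*

We write $V=\sigma_Y^2+\Delta_f^2$. The excess risk of an estimate $\hat f$ is $\|\hat f-f\|^2=\int\|\hat f(x)-f(x)\|^2d\mu(x)$. In classification, the plug-in rule $\mathbb 1[\hat f\ge1/2]$ has excess error at most $2\|\hat f-f\|$ (Devroye et al., 1996).

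#### 3.1.3 Prediction Time

**Assumption 3** *$\mathcal X\subset\mathbb R^D$ and $\rho(x,x')=\|x-x'\|_p$, where $1\le p<\infty$.*

We charge unit time for reading a coordinate, accessing memory, comparing two reals, or performing an arithmetic operation, including $p$-th powers and integer parts. At prediction time, integer parts are used only to find a grid cell. Preprocessing may also take logarithms and draw random variables. Bounds on prediction time hold for every query and every outcome of the random choices.

From now on, unless stated otherwise, $C$ and $O(\cdot)$ involve constants that depend only on $p$ and on the parameter $\alpha$ below. In particular they do not depend on $n$, $D$, $d$ or $h$.

### 3.2 Results and Key Insights on Tradeoffs

#### 3.2.1 Main Results

**Definition 1 (Locator)** *Let $Q\subset\mathcal X$ be finite, $h>0$ and $\alpha\ge0$. A point $x$ is* covered *if $\rho(x,Q)\le h$. A random map $\pi:\mathcal X\to Q$ is an* $\alpha$-locator *if every covered $x$ satisfies $\mathbb E\,\rho(x,\pi(x))^2\le(1+\alpha)^2h^2$.*

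**Definition 2 (Regression estimate)** *Let $n_1=\lceil n/2\rceil$. Scan $X_1,\dots,X_{n_1}$, and add a point to $Q$ whenever it is farther than $h$ from all current members. Draw an $\alpha$-locator $\pi$ for $Q$, using independent randomness. For $q\in Q$, let $\bar Y_q$ be the average of the $Y_i$ with $i>n_1$ and $\pi(X_i)=q$. If there are none, let $\bar Y_q$ be the label of $q$. Define*
$$f_Q(x)=\bar Y_{\pi(x)}.$$

The time bounds involve the slowly growing function
$$\Lambda_L(s)=\log\big(2+\min\{L,\log^+s\}\big).$$

**Theorem 3** *Let $0<h\le\Delta$ and $L=\lceil\log(2\Delta/h)\rceil$. The following holds under Assumptions 1 and 2.*

1. Regression: *for any $\alpha$-locator,*
$$\mathbb E\|f_Q-f\|^2\le\frac{6\,V\,N(h/2)}{n}+(1+\alpha)^2\lambda^2h^2.\tag{2}$$

2. Classification: *the expected excess error of $\mathbb 1[f_Q\ge1/2]$ is at most twice the square root of the right side of (2).*

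3. Time complexity: *in any metric space there is a $0$-locator that makes at most $16^dL$ distance evaluations. Under Assumption 3, for every $0<\alpha\le1$ there is an $\alpha$-locator with which $f_Q(x)$ is computed in time*
$$C\min\big\{D,\ \ d\,16^d\,L\,\Lambda_L(D)\big\}.\tag{3}$$
*This locator is built without knowledge of $d$, in expected time polynomial in $|Q|$, $D$, $L$ and $2^d$. Its expected size is at most $2^{Cd}|Q|D\log^2(2D)$.*

To compare with (1), use bandwidth $3h/4$ and $\alpha=1/3$. Then (2) reads
$$6VN(3h/8)/n+\lambda^2h^2.$$
Up to the leading constant of the variance term, this is at most (1) for every setting of the Netting knob. That includes the limit $\alpha\to0$, in which the time bound of Netting diverges.

The statement for general metrics follows readily from known ideas. The main content of the theorem is (3), and the next result shows that this bound is essentially the best possible.

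**Theorem 4** *Let $d\ge1$, $D\ge1$ and $L\ge9$ be integers, and let $1\le p<\infty$. There is a distribution with binary labels that satisfies Assumptions 1–3 with $\Delta=2$, $\lambda\le1$ and $V\le1$, and for which the following holds. Consider a randomized predictor that reads at most $T$ coordinates of the query, chosen adaptively. Suppose that its expected excess risk is at most $4^{-L}$ in regression, or at most $2^{-L}$ in classification. Then*
$$T\ge C^{-1}\min\{D,\ 2^dL\}.$$
*If $d\ge4p+10$, then moreover*
$$T\ge C^{-1}\min\Big\{D,\ \ 2^dL\,\Lambda_L\Big(\frac{D}{2^dL}\Big)\Big\}.$$
*Here $C$ depends only on $p$. The predictor may know the distribution, and may use unlimited memory and computation.*

**Corollary 5** *Fix $p$, an integer $d\ge1$, and $C_0\ge262$. Consider learners whose expected excess risk is at most $C_0n^{-2/(2+d)}$ on all distributions satisfying Assumptions 1–3 with $\Delta=2$, $\lambda\le1$ and $V\le1$. Let $T^*(n,D)$ be the least worst-case prediction time of such a learner. For large $n$, with constants independent of $n$ and $D$,*
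$$T^*(n,D)\asymp\begin{cases}D&\text{if }D\le\log n,\\[2pt] \log n\cdot\log\log\min(n,D)&\text{if }D\ge\log^2n\text{ and }d\ge4p+10.\end{cases}$$
*For $\log n<D<\log^2n$, the order of $T^*(n,D)$ is between $\log n$ and $\log n\cdot\log\log\log n$.*

#### 3.2.2 Maintaining Good Accuracy

Training points and queries are routed by the same map $\pi$. The estimate is therefore an average over the cells of a partition, and its integrated variance is controlled by the number of cells. Its integrated squared bias is controlled by the mean squared distance to the center. A cell may thus contain distant points, as long as they are rare.

The bandwidth can be chosen without knowing $d$ or $\lambda$.

**Corollary 6** *Under Assumptions 1 and 2, suppose that $Y$ is real with $|Y|\le B_Y$, and let $\alpha\le1$. Suppose that $h_*=\big(V(4\Delta)^d/(\lambda^2n)\big)^{1/(2+d)}$ lies in $[\Delta/n,\Delta]$. Select $h$ from $\{2^{-i}\Delta:0\le i\le\lceil\log n\rceil\}$ by minimizing the squared error on an independent sample of size $n$. The selected estimate has $L\le\log n+2$ and satisfies, for a universal constant $C$,*
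$$\mathbb E\|f_Q-f\|^2\le C(\lambda\Delta)^{2d/(2+d)}\Big(\frac Vn\Big)^{2/(2+d)}+CB_Y^2\,\frac{\log(2+\log n)}{n}.$$

#### 3.2.3 Maintaining a Fast Evaluation Time

All our locators approach the query through nets of decreasing scale. A mistake at scale $2^jh$ costs about $4^jh^2$ in squared distance. The probability of a mistake must therefore decay geometrically in $j$, and a search with constant success probability is not enough.

**Few coordinates.** Candidate centers can be compared on a random sample of coordinates. Plain repetition needs about $j$ coordinates at level $j$, and so about $L^2$ in total. We instead test each sample during preprocessing against the centers that lie below the current one. A chaining argument, in which the depth doubles at each link, shows that $O(d\log j)$ coordinates pass this test. The remaining error comes from the offset between the query and a center at a much finer scale, which is exponentially small.

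**Linear time.** One grid lookup finds a center within distance $(D/d)^{O(1)}h$, which leaves $O(\log(D/d))$ levels. At each level, a sketch of $O(d)$ bits indexes a table that proposes the next center. The sketch needs the large coordinates of the recentered query and only a small fraction of the others. The large coordinates can be tracked from one level to the next, so the whole query is scanned only a constant number of times.

**Why the iterated logarithm is needed.** A set of bounded doubling dimension can contain about $2^{2^{t+1}}$ unit vectors such that, on any $t$ coordinates, one of them vanishes. A predictor that reads $t$ coordinates per scale then confuses such a vector with the origin. This happens too often for an accuracy of $4^{-L}$, unless $t$ is of order $\log L$.

## 4. Detailed Instantiation

In this section and in Appendix B, distances are rescaled so that $h=1$.

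### 4.1 Obtaining the Nets

Let $Q_0=Q$, and let $Q_{j+1}$ be a $2^{j+1}$-net of $Q_j$, built greedily. For $j\ge L$, the net $Q_j$ is a single point. Give each point of $Q_j$ a *parent* in $Q_{j+1}$ within distance $2^{j+1}$.

For a covered $x$, let $q_0(x)$ be a nearest point of $Q$, and let $q_j(x)$ be its ancestor in $Q_j$. Then
$$\rho(x,q_j(x))\le2^{j+1}-1.\tag{4}$$
Put $R_j=8\cdot2^j$. The *candidates* of $c\in Q_{j+1}$ are the points of $\mathcal C_j(c)=Q_j\cap B(c,R_j)$. They include $c$ and all points whose parent is $c$. By (4),
$$\rho(x,c)\le6\cdot2^j\quad\Longrightarrow\quad q_j(x)\in\mathcal C_j(c).\tag{5}$$

The ball $B(c,R_j)$ is covered by $16^d$ balls of radius $2^{j-1}$, and each contains at most one point of $Q_j$. Hence $|\mathcal C_j(c)|\le16^d$. In $\mathbb R^D$, comparing volumes also gives $|\mathcal C_j(c)|\le17^D$. Let $k$ be the least positive integer such that all candidate sets have size at most $16^k$. The learner can compute $k$, and
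$$k\le\min\{\lceil d\rceil,\,2D\}.$$

### 4.2 Prediction Procedure

> **Algorithm 1: Descent**
>
> **Input:** a query $x$, a level $J$, and a center $c_J\in Q_J$.
>
> **For** $j=J-1,\dots,0$:
> 1. Form a nonempty shortlist in $\mathcal C_j(c_{j+1})$.
> 2. Let $c_j$ be a shortlisted point of lowest score.
>
> **Return** $\pi(x)=c_0$.

We use three versions.

- *Exact descent* starts from the single point of $Q_L$. It shortlists all candidates and scores each by its distance to $x$.
- *Sampled descent* is the same, but uses the approximate scores of Lemma 10.
- *Hashed descent* starts from a grid lookup (Lemma 12). It forms shortlists by table lookups (Lemma 11) and uses the approximate scores. It may stop early and return $c_{j+1}$, but only if $\rho(x,c_{j+1})>R_j$.

For (3), we use sampled descent if $k16^kL\Lambda_L(D)\le D$, and hashed descent otherwise.

Under Assumption 3, say that step $j$ *succeeds* if
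$$\rho(x,c_j)^p\le(2^{j+1}-1)^p+\tfrac\alpha2\,2^{jp}.\tag{6}$$
Put $\delta_j=\alpha8^{-j}/1000$.

**Proposition 7 (Correctness of Algorithm 1)** *Exact descent is a $0$-locator. Under Assumption 3 and for $0<\alpha\le1$, a descent is an $\alpha$-locator if the following holds for every covered $x$. The starting center satisfies $\rho(x,c_J)\le3\cdot2^J$, and step $j$ succeeds with probability at least $1-\delta_j$ given any history with $\rho(x,c_{j+1})\le6\cdot2^j$.*

**Proof** For exact descent, (4), (5) and induction give $\rho(x,c_j)\le2^{j+1}-1$. In particular $\rho(x,c_0)\le1$.

For the second claim, (6) implies $\rho(x,c_j)\le3\cdot2^j$, which is the condition needed at the next step. If all steps succeed, (6) with $j=0$ gives $\rho(x,\pi(x))\le1+\alpha/2$. The first failure occurs at step $j$ with probability at most $\delta_j$, and in that case
$$\rho(x,\pi(x))\le6\cdot2^j+\sum_{i\le j}R_i\le22\cdot2^j.$$
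Therefore
$$\mathbb E\,\rho(x,\pi(x))^2\le(1+\alpha/2)^2+484\sum_{j\ge0}4^j\delta_j\le(1+\alpha/2)^2+\alpha\le(1+\alpha)^2.\qquad\blacksquare$$

## 5. Final Remarks and Potential Future Directions

For vector data, minimax accuracy never costs more than a constant number of passes over the query. For fixed $d\ge4p+10$, the optimal prediction time is determined up to constants outside the window $\log n<D<\log^2n$.

Some gaps remain. We have not closed this window, or decided whether the iterated logarithm is needed for small $d$. The exponential factor is only known to lie between $2^d$ and $d\,16^d$. The bound (3) does not cover $p=\infty$. Finally, our constants are large, especially in the exponent of the storage bound. We report no experiments, and it would be useful to find a practical version of hashed descent.

## Appendix A. Risk Analysis

### A.1 Risk Bound for Fixed $h$

**Lemma 8** *The set $Q$ of Definition 2 satisfies $|Q|\le N(h/2)$. For an independent $X\sim\mu$, we have $\mathbb P(\rho(X,Q)>h)\le2N(h/2)/n$.*

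**Proof** Continue the scan on an infinite i.i.d. sequence. A ball of radius $h/2$ contains at most one added point, so at most $N(h/2)$ points are ever added. Let $s_i$ be the probability that the $i$-th point is added. The covered region only grows, so $s_i$ is nonincreasing. Since $\sum_is_i\le N(h/2)$, we get
$$\mathbb P(\rho(X,Q)>h)=s_{n_1+1}\le N(h/2)/(n_1+1).\qquad\blacksquare$$

**Proof** [Theorem 3, items 1 and 2] Condition on $X_1,\dots,X_{n_1}$ and on $\pi$. For each cell $A_q=\pi^{-1}(q)$ of positive mass, let $\bar f_q$ be the mean of $f$ over $A_q$. Then
$$\|f_Q-f\|^2=\sum_q\mu(A_q)\|\bar Y_q-\bar f_q\|^2+\sum_q\int_{A_q}\|f-\bar f_q\|^2d\mu.\tag{7}$$

Let $n_q$ be the number of $i>n_1$ with $X_i\in A_q$. Given $n_q\ge1$, the value $\bar Y_q$ is an average of $n_q$ independent labels with mean $\bar f_q$ and variance at most $V$. Given $n_q=0$, it is the label of $q$, whose mean squared distance from $\bar f_q$ is at most $V$. In both cases,
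$$\mathbb E\big[\|\bar Y_q-\bar f_q\|^2\mid n_q\big]\le2V/(n_q+1).$$
Since $n_q$ is binomial,
$$\mathbb E\frac1{n_q+1}\le\frac1{(n-n_1+1)\mu(A_q)}\le\frac2{n\mu(A_q)}.$$
The first sum in (7) therefore has expectation at most $4VN(h/2)/n$.

The mean minimizes squared error, so the second sum is at most $\int\|f(x)-f(\pi(x))\|^2d\mu(x)$. After averaging over $\pi$, covered points contribute at most $(1+\alpha)^2\lambda^2h^2$. By Lemma 8, the other points contribute at most $2\Delta_f^2N(h/2)/n$ in expectation. This proves (2). Item 2 follows from the plug-in inequality and Jensen's inequality. ∎

### A.2 Choosing a Good $h$

**Proof** [Corollary 6] One of the bandwidths lies in $[h_*,2h_*]$. For this bandwidth, (2) is at most
$$22\lambda^2h_*^2=22(4\lambda\Delta)^{2d/(2+d)}(V/n)^{2/(2+d)}.$$
We now apply Theorem 7.1 of Györfi et al. (2002). It concerns the selection of one of $M$ estimates on an independent sample of size $n$, when the labels and estimates are bounded by $B_Y$. It bounds the expected excess risk of the selected estimate by twice that of the best one, plus $CB_Y^2(1+\ln M)/n$, with $C$ universal. Here $M\le\log n+2$. ∎

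## Appendix B. Time Complexity Bounds

In this appendix $h=1$, and $\|\cdot\|$ is the $\ell_p$ norm. At step $j$ with current center $c$, we represent the query $x$ and a candidate $q$ by
$$z=(x-c)/R_j,\qquad u=(q-c)/R_j.$$
We always have $\|u\|\le1$. We have $\|z\|\le1$ whenever $\rho(x,c)\le6\cdot2^j$.

Put $\eta=\alpha8^{-p}/32$. Suppose $x$ is covered and $\rho(x,c)\le6\cdot2^j$. By (4) and (5), step $j$ then succeeds whenever the chosen candidate minimizes $\|z-u\|^p$ up to an additive $16\eta$.

### B.1 A Surrogate for the Distance

Let $\gamma=\eta/(p2^{p+1})$. Let $\chi:[0,\infty)\to[0,1]$ be continuous and piecewise linear, equal to $1$ on $[\gamma,1/\gamma]$ and to $0$ outside $(\gamma/2,2/\gamma)$. Define
$$g(s)=\chi(|s|)\big(|s-1|^p-|s|^p-1\big),\qquad F(z,u)=\sum_{i:\,u_i\ne0}|u_i|^p\big(1+g(z_i/u_i)\big).$$
Let $G\ge1$ bound both $|g|$ and the Lipschitz constant of $g$. It depends only on $p$ and $\alpha$.

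**Lemma 9** *If $\|z\|\le1$ and $\|u\|\le1$, then $\big|F(z,u)+\|z\|^p-\|z-u\|^p\big|\le\eta$.*

**Proof** Let $m_i=\max(|z_i|,|u_i|)$. Coordinate $i$ contributes nothing to the difference unless $\min(|z_i|,|u_i|)\le\gamma m_i$. In that case its contribution has absolute value at most
$$\big||z_i-u_i|^p-|z_i|^p-|u_i|^p\big|\le p2^{p-1}\gamma m_i^p+\gamma^pm_i^p\le p2^p\gamma m_i^p.$$
Finally, $\sum_im_i^p\le2$. ∎

### B.2 Evaluation Time of Sampled Descent

**Lemma 10 (Scores)** *Fix $j$, $c\in Q_{j+1}$ and $q\in\mathcal C_j(c)$. Preprocessing can draw a score function that is evaluated in time $O\big(k\log(2+\min\{j,\log D\})\big)$ and has the following property. For every covered $x$ with $\rho(x,c)\le6\cdot2^j$, the score differs from $F(z,u)$ by more than $4\eta$ with probability at most $\delta_j16^{-k}/2$.*

**Proof** If $u=0$, use the score $0$. Otherwise let $\nu(i)=|u_i|^p/\|u\|^p$. For $y\in\mathbb R^D$ and $i$ in the support of $\nu$, define
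$$g_y(i)=\|u\|^p\Big(1+g\Big(\frac{y_i-c_i}{q_i-c_i}\Big)\Big).$$
Here $y_i,c_i,q_i$ denote coordinates. We write $\nu g_y$ for the mean of $g_y$ under $\nu$, so that $\nu g_x=F(z,u)$. All the functions $g_y$ take values in one interval of length $2G$. By Hölder's inequality,
$$\nu|g_y-g_{y'}|\le\frac G{R_j}\sum_{i:\,u_i\neq0}|u_i|^{p-1}|y_i-y_i'|\le\frac{G\|y-y'\|}{R_j}.\tag{8}$$

Draw $t=\lceil C_1k\log(2+\min\{j,\log D\})\rceil$ independent indices from $\nu$, where $C_1$ is a sufficiently large constant. Let $\hat\nu$ be their empirical distribution. The score is $\hat\nu g_x$, which takes time $O(t)$ to evaluate. Write $Z(y)=\hat\nu g_y-\nu g_y$.

*Two tail bounds.* Hoeffding's inequality gives
$$\mathbb P(|Z(y)|>\eta)\le2\exp\big(-t\eta^2/(2G^2)\big).\tag{9}$$
Next, if $\|y-y'\|\le2^{-r}R_j$ and $a\ge e2^{-r/2}$, where $r\ge 0$, then
$$\mathbb P\big(|Z(y)-Z(y')|>4Ga\big)\le2^{-rat/2}.\tag{10}$$
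To see this, let $\xi=|g_y-g_{y'}|/(2G)\in[0,1]$. By (8), $\nu\xi\le2^{-r}\le a$. Also $|Z(y)-Z(y')|\le2G(\hat\nu\xi+\nu\xi)$. Chernoff's bound gives $\mathbb P(\hat\nu\xi\ge a)\le(e2^{-r}/a)^{at}\le2^{-rat/2}$, which proves (10).

Fix a constant integer $r_0\ge4$ such that $4Ge\sum_{r\ge r_0}2^{-r/2}\le\eta/2$. If $j\le r_0$, then $\delta_j$ is bounded below by a constant, and (9) proves the lemma. Assume from now on that $j>r_0$.

*Testing the sample.* For $r\le j$, let $\mathcal T_r$ consist of the points of $Q_{j-r}$ whose ancestor in $Q_j$ belongs to $\mathcal C_j(c)$. Then $|\mathcal T_r|\le16^{k(r+1)}$. Let $r^*=\min\{j,\,r_0+\lceil\log D\rceil\}$. We *accept* the sample if

(a) $|Z(y)|\le2\eta$ for all $y\in\mathcal T_{r^*}$, and

(b) $\hat\nu(i)\le8D\,\nu(i)$ for all $i$.

We claim that the sample is accepted with probability at least $1/2$. By Markov's inequality and a union bound, (b) fails with probability at most $1/8$.

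For (a), define $r_{s+1}=\min\{2r_s,r^*\}$ until $r_S=r^*$. Then $S=O(\log(2+\min\{j,\log D\}))$. By (9), except with probability $1/8$, we have $|Z|\le\eta$ on $\mathcal T_{r_0}$.

For $s<S$, pair each point of $\mathcal T_{r_{s+1}}$ with its ancestor in $\mathcal T_{r_s}$. There are at most $16^{k(2r_s+1)}\le2^{12kr_s}$ pairs. The two points of a pair are within distance $2^{j-r_s+1}\le2^{-r_s}R_j$. Apply (10) to each pair, with
$$a_s=e2^{-r_s/2}+26k/t.$$
The total failure probability is at most
$$\sum_{s<S}2^{12kr_s-13kr_s}\le2^{1-r_0}\le1/8.$$
If none of these failures occurs, then summing along the ancestors of $y\in\mathcal T_{r^*}$ gives
$$|Z(y)|\le\eta+4G\sum_{s<S}a_s\le\eta+\frac\eta2+\frac{104\,GkS}{t}\le2\eta.$$
This proves the claim. We redraw the sample until it is accepted, which at most doubles the probability of any event.

*The query.* By (5), the point $y=q_{j-r^*}(x)$ lies in $\mathcal T_{r^*}$. By (4), $\|x-y\|\le2^{-r^*}R_j$. In view of (a), it is enough to show that $|Z(x)-Z(y)|\le2\eta$.

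If $r^*<j$, then $r^*\ge r_0+\log D$. By (b) and (8), with certainty,
$$|Z(x)-Z(y)|\le(8D+1)G2^{-r^*}\le9G2^{-r_0}\le2\eta.$$
If $r^*=j$, apply (10) with $r=j$ and $a=\eta/(2G)$, which the choice of $r_0$ allows. Under the accepted law, the failure probability is at most $2\cdot2^{-j\eta t/(4G)}$. Since $t\ge C_1k$, this is at most $\delta_j16^{-k}/2$ for $C_1$ large. ∎

Scores are drawn independently for all triples $(j,c,q)$. Let $x$ and $c$ be as in Lemma 10. By a union bound and Lemma 9, with probability at least $1-\delta_j/2$ every candidate's score is within $5\eta$ of $\|z-u\|^p-\|z\|^p$. On this event,
$$\text{the selected point minimizes }\|z-u\|^p\text{ over the shortlist, up to }10\eta.\tag{11}$$
By (4) and Proposition 7, sampled descent is an $\alpha$-locator. It evaluates at most $16^k$ scores at each of $L$ levels, so its time is $O(k16^kL\Lambda_L(D))$.

### B.3 Proposing a Candidate by Table Lookup

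**Lemma 11 (Probes)** *Let $\theta>0$, and let $U$ be a nonempty set of at most $16^k$ vectors in the unit ball. Preprocessing can draw a procedure, called a* probe, *with a table of size $2^{O(k)}$ and the following properties. Given a set $H$ of indices and access to the coordinates of a vector $z$, it runs in time $O(|H|+k+kD\theta^p)$, and returns a member of $U$ or nothing. Suppose that $\|z\|\le1$ and that $H\supset\{i:|z_i|>\theta\}$. Then, with probability at least $1/2$, it returns a vector that minimizes $\|z-u\|^p$ over $U$ up to $6\eta$.*

**Proof** Let $\mathcal V=\{\pm(1+\gamma)^{-a}:a=0,1,2,\dots\}$. Summing a geometric series gives
$$\sum_{v\in\mathcal V,\ |v|\le s}|v|^p\le4s^p/\gamma\qquad\text{for all }s\ge0.\tag{12}$$
For $\|z\|\le1$, round each nonzero $z_i$ to the unique $\tilde z_i\in\mathcal V$ with $1\le z_i/\tilde z_i<1+\gamma$, and leave zeros unchanged. Then $\|\tilde z\|\le1$ and $\|z-\tilde z\|\le\gamma$. Hence, for $u\in U$,
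$$\big|\|z-u\|^p-\|\tilde z-u\|^p\big|\le p2^{p-1}\gamma\le\eta.\tag{13}$$

*The sketch.* An *item* is a pair $\tau=(i,v)\in\{1,\dots,D\}\times\mathcal V$, and its weight is $w_\tau=|v|^p$. Let $I(z)=\{(i,\tilde z_i):z_i\neq0\}$.

Take $b=C_2k$ bins, where $C_2$ is a sufficiently large integer constant. Independently for every item $\tau$ and bin $\beta$, place $P_{\tau\beta}\sim\mathrm{Poisson}(w_\tau)$ *tokens* labeled $\tau$ in bin $\beta$. By (12), the expected number of tokens is at most $4bD/\gamma$. The sketch of $z$ is the set of bins
$$E(z)=\{\beta:\ P_{\tau\beta}=0\text{ for all }\tau\in I(z)\}.$$

*Computing the sketch.* Store all tokens with $|v|\le\theta$ in one list. Also store the tokens of each coordinate in increasing order of $|v|$. The probe scans the first list. Then, for each $i\in H$, it scans the tokens of coordinate $i$ as long as $|v|\le|z_i|$. It marks the bin of every scanned token with $1\le z_i/v<1+\gamma$.

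Under the hypotheses, every token with a label in $I(z)$ is scanned, so the unmarked bins form $E(z)$. The probe gives up if it has to scan more than $16b(D\theta^p+1)/\gamma$ tokens. This ensures the time bound on every input. If $\|z\|\le1$, then (12) and Markov's inequality show that it gives up with probability at most $1/4$.

*The table.* For $u\in U$ and $\tau=(i,v)$, define
$$a_\tau(u)=|u_i|^p\,g(v/u_i)/w_\tau,$$
with $a_\tau(u)=0$ if $u_i=0$. This coefficient vanishes unless $\gamma|u_i|/2<|v|<2|u_i|/\gamma$. So only $O(D)$ coefficients are nonzero, and by (12),
$$|a_\tau(u)|\le A:=G(2/\gamma)^p,\qquad\sum_{\tau:\,a_\tau(u)\ne0}w_\tau\le W:=(4/\gamma)(2/\gamma)^p.$$
For every nonempty set $E$ of bins, the table stores a minimizer over $u\in U$ of
$$\hat F_E(u)=\|u\|^p+\sum_\tau a_\tau(u)\Big(w_\tau-\frac1{|E|}\sum_{\beta\in E}P_{\tau\beta}\Big).$$
The probe returns the entry indexed by the unmarked bins, or nothing if all bins are marked.

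*Accuracy.* Each bin belongs to $E(z)$ independently with probability $\exp(-\|\tilde z\|^p)\ge1/e$. By Hoeffding's inequality, $|E(z)|\ge b/4$ except with probability $e^{-b/50}$.

Condition on the tokens with labels in $I(z)$. They determine $E=E(z)$, which we suppose has size at least $b/4$. In $\hat F_E(u)$, the term $\|u\|^p$ and the terms with $\tau\in I(z)$ add up to exactly $F(\tilde z,u)$. Therefore
$$F(\tilde z,u)-\hat F_E(u)=\frac1{|E|}\sum_{\tau\notin I(z)}a_\tau(u)\big(P_\tau-|E|w_\tau\big),$$
where the $P_\tau=\sum_{\beta\in E}P_{\tau\beta}$ are independent Poisson variables with means $|E|w_\tau$.

Recall that $e^y-1-y\le y^2$ for $|y|\le1$. So for $|s|\le1/A$, the logarithm of the moment generating function of the last sum is at most $|E|s^2A^2W$. Taking $s=\pm\eta/(2A^2W)$ gives
$$\mathbb P\big(|\hat F_E(u)-F(\tilde z,u)|>\eta\big)\le2\exp\big(-b\eta^2/(16A^2W)\big).$$
Take a union bound over $U$. For $C_2$ large, with probability at least $3/4$ we have $|E|\ge b/4$ and all these errors are at most $\eta$. By Lemma 9 and (13), $\hat F_E(u)+\|\tilde z\|^p$ is then within $3\eta$ of $\|z-u\|^p$ for all $u\in U$. The table entry is therefore optimal up to $6\eta$. Subtracting the probability of giving up leaves at least $1/2$. ∎

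The tokens do not depend on $U$. All centers of one level can therefore share them, with a separate table for each center.

### B.4 Evaluation Time of Hashed Descent

Set $m=\max\{2,D/k\}$ and $J=\lceil\log(15m^2)\rceil$. Since $k\le2D$, we have $km\le4D$.

**Lemma 12 (Starting center)** *There is a structure of size $O(e^{2k}|Q|D)$ that maps each query $x$ to a point $c_J\in Q_J$ in time $O(D)$. If $x$ is covered, then $\rho(x,c_J)\le3\cdot2^J$.*

**Proof** Take a uniformly shifted cubic grid of side $\omega=15D/k^{1+1/p}$. Its cells have diameter $15(D/k)^{1+1/p}\le2^J$.

Let $B_p^i$ be the unit $\ell_p$ ball of $\mathbb R^i$. The expected number of cells that meet a given unit ball of $\mathbb R^D$ is
$$\omega^{-D}\,\mathrm{vol}\big(B_p^D+[0,\omega]^D\big)=\sum_{i=0}^D\binom Di\,\mathrm{vol}(B_p^i)\,\omega^{-i}.$$
The equality follows by splitting the Minkowski sum according to which coordinates lie outside $[0,\omega]$. Since $B_p^i\subset i^{1-1/p}B_1^i$ and $\mathrm{vol}(B_1^i)=2^i/i!$, we have $\mathrm{vol}(B_p^i)\le(2e/i^{1/p})^i$. Also $\binom Di\le(eD/i)^i$ and $2e^2<15$. The sum is therefore at most
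$$1+\sum_{i\ge1}(k/i)^{i(1+1/p)}\le\Big(\sum_{i\ge0}\frac{k^i}{i!}\Big)^{1+1/p}\le e^{2k}.$$

Redraw the shift until at most $2e^{2k}|Q|$ cells meet the unit balls around the points of $Q$. Each draw succeeds with probability at least $1/2$. The cells can be enumerated one coordinate at a time, in polynomial time per cell.

Store their integer coordinates in a trie of depth $D$. At each node use the static dictionary of Fredman et al. (1984), which has linear size and constant worst-case lookup time. For each stored cell, choose a $q\in Q$ whose unit ball meets it, and record the ancestor of $q$ in $Q_J$.

The cell of a covered $x$ is stored, and the recorded point is within $2^J+1+(2^{J+1}-2)\le3\cdot2^J$ of $x$. If the cell of a query is not stored, return a fixed point of $Q_J$. ∎

It remains to supply the probes with the set $H$, without scanning the query at every level. Put
$$\theta=(kJ^2)^{-1/p},\qquad\ell=\Big\lceil\frac{\log m}{2p}\Big\rceil,\qquad\kappa=2^{-\ell-1}\theta.$$
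For a vector $y$, let $H_j(y)=\{i:|y_i|>\kappa R_j\}$. If $\|y\|\le R_j$, this set has at most $\kappa^{-p}$ elements. We precompute $H_j(q-c)$ for all $j<J$, $c\in Q_{j+1}$ and $q\in\mathcal C_j(c)$. We divide the $J$ steps into *phases* of $\ell$ consecutive steps, of which the last may be shorter.

> **Algorithm 2: Hashed descent**
>
> Obtain $c_J$ from Lemma 12.
>
> **For** $j=J-1,\dots,0$:
> 1. If a phase begins, compute $x-c_{j+1}$ in full. If its norm exceeds $R_j$, return $c_{j+1}$. Otherwise set $H\leftarrow H_j(x-c_{j+1})$.
> 2. Run $\lceil\log(2/\delta_j)\rceil$ independent probes on $H$ and $z=(x-c_{j+1})/R_j$, where $U$ represents $\mathcal C_j(c_{j+1})$. Coordinates of $z$ are computed on demand.
> 3. Let $c_j$ have the lowest score among $c_{j+1}$ and the candidates returned by the probes.
> 4. Set $H\leftarrow H\cup H_j(c_j-c_{j+1})$.
>
> **Return** $c_0$.

The grid, the scores and the probes are drawn independently, with fresh randomness at each level. The set $H$ is kept as a list together with an indicator array.

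**Proof** [Theorem 3, item 3] The claim for general metrics follows from Proposition 7 and $|\mathcal C_j(c)|\le16^d$. Sampled descent was analyzed in Section B.2. We now analyze Algorithm 2.

*Correctness.* Consider step $j$ of a phase that began at step $j_0$. If $i\notin H$, then coordinate $i$ of $x-c_{j+1}$ has absolute value at most
$$\kappa R_{j_0}+\kappa\sum_{j<j'\le j_0}R_{j'}\le3\kappa R_{j_0}\le3\kappa2^{\ell-1}R_j\le\theta R_j.$$
So $H$ satisfies the hypothesis of Lemma 11.

Let $x$ be covered, and condition on a history with $\rho(x,c_{j+1})\le6\cdot2^j$. The algorithm does not stop at this step. With probability at least $1-\delta_j/2$, some probe returns a candidate that is optimal up to $6\eta$. Together with (11), this shows that $c_j$ is optimal up to $16\eta$ with probability at least $1-\delta_j$. By Lemma 12 and Proposition 7, hashed descent is an $\alpha$-locator.

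*Time.* There are $\lceil J/\ell\rceil=O(1)$ phases, so the grid lookup and the full scans cost $O(D)$. On every execution,
$$|H|\le\ell\kappa^{-p}\le\ell\,4^p\sqrt m\,kJ^2=O(kJ^3\sqrt m).$$
There are $O(J^2)$ probes in total, each of cost $O(|H|+k+D/J^2)$. There are also $O(J^2)$ scores, each of cost $O(k\log J)$. Since $J=O(\log m)$, we have $J^5=O(\sqrt m)$. The total time is therefore
$$O\big(D+kJ^5\sqrt m\big)=O(D+km)=O(D).$$
Choosing between the two descents as in Section 4.2, and using $k\le\lceil d\rceil$, gives (3).

*Storage and preprocessing.* In hashed descent, the grid, the tables, the scores and the sets $H_j(q-c)$ take $2^{O(k)}|Q|D$ words. The expected number of tokens is $O(J^2kD)$. Sampled descent takes $O(|Q|k16^kL\Lambda_L(D))$ words, which is $O(|Q|D)$ whenever it is chosen.

Each redrawing loop needs at most two draws in expectation. Each acceptance test and each table entry is computed in expected time polynomial in $|Q|$, $D$ and $2^k$. The nets and candidate sets are computed directly from pairwise distances. ∎

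## Appendix C. Lower Bounds

Here $\|\cdot\|$ is again the $\ell_p$ norm. Call a finite set $\mathcal Z$ of unit vectors *$(B,t)$-hidden* if

(i) for every $r>0$, each subset of $\mathcal Z$ of diameter at most $2r$ is covered by $2^B$ balls of radius $r/2$ centered in $\mathcal Z$, and

(ii) for any set of at most $t$ coordinates, some vector of $\mathcal Z$ vanishes on all of them.

### C.1 From Hidden Sets to Hard Distributions

**Lemma 13** *Let $L\ge9$ and $d\ge B+1$ be integers, and put $K=2^{d-B-1}$. Let $\mathcal Z\subset\mathbb R^{D_0}$ be $(B,t)$-hidden, with $|\mathcal Z|\le2^{L/4}$. Let $M$ be a positive integer with $M\le K\lfloor L/2\rfloor$ and $MD_0\le D$. Then there is a distribution as in Theorem 4 on which the stated accuracy requires $T\ge(t+1)M/2$.*

**Proof** Choose $M$ disjoint blocks of $D_0$ coordinates, numbered $a=0,\dots,M-1$. In block $a$, place a copy of $\mathcal Z$ scaled by $2^{-\lfloor a/K\rfloor}$, with zeros outside the block. Let $\mathcal X$ consist of these copies and the origin. Its diameter is at most $2$, and its nonzero points have norm at least $\varepsilon=2^{1-L/2}$.

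*Doubling dimension.* Two points that are not in the same copy have disjoint supports, so their distance is at least the larger of their norms. Consider a ball $B(x,r)$ of $\mathcal X$. If $\|x\|>r$, the ball lies within one copy, and (i) applies.

If $\|x\|\le r$, every point of the ball has norm at most $r$. The points of norm at most $r/2$ lie in $B(0,r/2)$. The others belong to a single dyadic scale, and hence to at most $K$ copies. By (i), a total of $1+K2^B\le2^d$ balls of radius $r/2$ suffices.

*The distribution.* Give the origin mass $1/2$, and spread the remaining mass uniformly over the other points. Let $Y$ be Bernoulli with mean
$$f(x)=\frac12+\frac{\|x\|}2-\frac\varepsilon4.$$
Then $\lambda\le1$ and $V\le1$. Moreover $f(0)=1/2-\varepsilon/4$, while $f\ge1/2+\varepsilon/4$ on the rest of $\mathcal X$.

*The risk.* Suppose that $T<(t+1)M/2$. Fix the training sample and the predictor's randomness, and run the predictor on the query $0$. It reads at most $t$ coordinates in more than half of the blocks. By (ii), each such block contains a point on which all coordinates read in this run are zero. The predictor behaves on these points exactly as it does on $0$. Their total mass is at least $1/(4|\mathcal Z|)\ge2^{-L/4-2}$.

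In regression, the common output is at distance at least $\varepsilon/4$ from $f$, either at the origin or at all of these points. The excess risk is therefore at least
$$2^{-L/4-2}(\varepsilon/4)^2=2^{-5L/4-4}>4^{-L}.$$
In classification, the common output disagrees with the Bayes rule either at the origin or at all of these points. Each disagreement costs $|2f-1|\ge\varepsilon/2$. The excess error is therefore at least $2^{-3L/4-2}>2^{-L}$. Both bounds persist after averaging over the sample and the randomness. ∎

### C.2 Constructing Hidden Sets

**Lemma 14** *Let $t\ge1$, $N_t=2^{t+1}-2$ and $B=\lceil4p\rceil+9$. There is a $(B,t)$-hidden set of $2^{N_t}$ vectors in dimension at most $2^{2N_t+1}$.*

**Proof** Divide each string of $\Sigma=\{0,1\}^{N_t}$ into consecutive *segments* of lengths $2,4,\dots,2^t$. For $\sigma\in\Sigma$, let $\Omega_\sigma$ be the set of strings that differ from $\sigma$ in every segment. Its density in $\Sigma$ is $\prod_{s=1}^t(1-2^{-2^s})\ge2/3$, independently of $\sigma$.

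Coordinates are indexed by pairs $(\tau,\omega)$, where $\tau$ is a nonempty binary string of length at most $N_t$, and $\omega\in\Sigma$. Define
$$z_\sigma(\tau,\omega)=\begin{cases}\big(2^{-N_t}\,2^{-|\tau|/2}\big)^{1/p}&\text{if }\tau\text{ is a prefix of }\sigma\text{ and }\omega\in\Omega_\sigma,\\0&\text{otherwise.}\end{cases}$$
All the $z_\sigma$ have the same nonzero norm. Properties (i) and (ii) are invariant under scaling, so we may verify them before normalizing.

*Property (ii).* Given coordinates $(\tau_1,\omega_1),\dots,(\tau_t,\omega_t)$, let $\sigma$ agree with $\omega_s$ on segment $s$, for every $s$. Then no $\omega_s$ lies in $\Omega_\sigma$, so $z_\sigma$ vanishes on these coordinates.

*Distances.* Suppose that $\sigma$ and $\sigma'$ first differ at position $a$, which lies in segment $s$. Note that $a\le2^{s+1}$. We claim that
$$2^{-a/2}\le\|z_\sigma-z_{\sigma'}\|^p\le17\cdot2^{-a/2}.\tag{14}$$
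The two prefixes of length $a$ each contribute at least $\frac23\,2^{-a/2}$, which gives the lower bound. The prefixes of length at least $a$ contribute at most $2\sum_{a'\ge a}2^{-a'/2}\le7\cdot2^{-a/2}$ in total.

A common prefix contributes only through strings $\omega\in\Omega_\sigma\triangle\Omega_{\sigma'}$. Such a string agrees with $\sigma$ or with $\sigma'$ on some segment $s'\ge s$. These strings therefore have density at most
$$2\sum_{s'\ge s}2^{-2^{s'}}\le4\cdot2^{-2^s}\le4\cdot2^{-a/2}.$$
Since $\sum_{a'\ge1}2^{-a'/2}\le5/2$, the common prefixes contribute at most $10\cdot2^{-a/2}$. This proves (14).

*Property (i).* Take a subset of diameter at most $2r$ with at least two elements. Let $a$ be the first position at which its strings do not all agree. By (14), $2^{-a/2}\le(2r)^p$. Group the strings by their bits in positions $a,\dots,a+B-1$, as far as these positions exist. There are at most $2^B$ groups. Within a group, (14) gives
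$$\|z_\sigma-z_{\sigma'}\|^p\le17\cdot2^{-B/2}(2r)^p\le(r/2)^p.$$
Each group thus lies in a ball of radius $r/2$ around any of its members. ∎

### C.3 Proofs of Theorem 4 and Corollary 5

**Proof** [Theorem 4] The set $\{1\}\subset\mathbb R$ is $(0,0)$-hidden. Lemma 13 with $M=\min\{D,\,2^{d-1}\lfloor L/2\rfloor\}$ gives the first bound.

Now let $d\ge4p+10$. The second bound implies the first, so it is enough to find a distribution for the second. Put $y=\min\{L,\log^+(D/(2^dL))\}$, so that $\Lambda_L(D/(2^dL))=\log(2+y)$. If $y<8$, the distribution above suffices.

Otherwise, let $t\ge1$ be the largest integer with $N_t\le y/4$, and take the set of Lemma 14. It has at most $2^{L/4}$ points, and its dimension satisfies
$$D_0\le2\cdot2^{y/2}\le2D/(2^dL).$$
Since $d\ge B+1$, we may apply Lemma 13 with $M=2^{d-B-1}\lfloor L/2\rfloor$, which satisfies $MD_0\le D$. This gives $T\ge(t+1)M/2$. By the maximality of $t$, we have $2+y<2^{t+4}$. Hence $t+1\ge\frac14\log(2+y)$, and the second bound follows. ∎

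**Proof** [Corollary 5] For the upper bounds, take $\alpha=1$ and $h=8n^{-1/(2+d)}$ in Theorem 3. Then $N(h/2)\le n^{d/(2+d)}$, so the risk is at most $(6+256)\,n^{-2/(2+d)}$. Moreover $L\asymp\log n$.

For the lower bounds, apply Theorem 4 with $L=\lfloor\frac12\log(n^{2/(2+d)}/C_0)\rfloor$. This is also of order $\log n$, and is at most $\log n$. Prediction time is at least the number of coordinates read, so $T^*(n,D)$ is at least of order $\min\{D,\log n\}$.

If $D\ge\log^2n$, then $D/(2^dL)\ge2^{-d}\sqrt D$. For large $n$, both $\Lambda_L(D)$ and $\Lambda_L(D/(2^dL))$ are then of order $\log\log\min(n,D)$. If $D<\log^2n$, then $\Lambda_L(D)=O(\log\log\log n)$. ∎
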